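# Agenda-manipulation against a deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many binding pairwise votes a committee chair needs in order to manipulate a ranking of $n$ alternatives, when the majority will is fixed but unknown to her. The regret-free strategies of Curello and Sinander (2023) may need a vote on every pair. We impose a deadline of $m$ votes, and count the *forfeits*: pairs ranked against the common wish of the chair and the majority. For deadlines between $2n\log_2 n$ and $\frac12\binom n2$, a chair who cannot randomise suffers exactly $\binom n2-m$ forfeits in the worst case. One who can suffers, in worst-case expectation, at least of order $K\log^2K$ and at most of order $K\log^3K$, where $K=n^2/m$. The upper bound is attained by *sampled merge sort*. When each pair goes the chair's way independently with probability $p\le1/2$, we find her optimal expected number of misranked pairs up to a constant factor. Absent a deadline, merge sort is then optimal up to such a factor, whereas insertion sort is not.

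## 1 Introduction

A committee's time is scarce. Its chair may be free to choose the order of business, but she cannot keep the members voting indefinitely. It is natural to hope that a limit on the number of votes also limits her influence.

Curello and Sinander (2023) show how much influence she has when there is no limit. In their model, a committee ranks $n$ alternatives through binding pairwise votes, with transitivity imposed along the way. The chair does not know how the votes will go. She nonetheless has *regret-free* strategies, whose outcomes she could not have unambiguously improved had she known. These are exactly the strategies that never *forfeit* a pair, meaning rank $y$ above $x$ although both she and the majority prefer $x$.

Such strategies are slow. A chair who wanted only to finish could do so in about $n\log_2 n$ votes, but every regret-free strategy sometimes calls all $\binom n2$. We ask how much of the chair's power survives if she must finish within $m$ votes.

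If she cannot randomise, then the answer is simple. For deadlines between about $n\log_2 n$ and $\binom n2$, each vote taken away costs her exactly one forfeit in the worst case. Votes *plus* forfeits equal $\binom n2$.

Our main finding is that for a chair who can randomise, votes *times* expected forfeits are about $n^2$. Precisely, if $2n\log_2n\le m\le\frac12\binom n2$ and $K=n^2/m$, then the best guarantee lies between constant multiples of $K\log^2K$ and $K\log^3K$. These bounds depend only on the share of pairs that can be voted on. A chair with time for one per cent of the pairs forfeits only a bounded number on average, however large $n$ becomes. And with just $n$ votes beyond what ordinary merge sort needs, she forfeits $O(n\log^3n)$ on average.

She achieves this by ranking the better and worse halves of her list separately, and then merging them. While merging, she skips votes at random, but she is likelier to hold a vote the more she would gain by winning it. Her forfeits are then bounded in terms of her gains, and her total gains are bounded.

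Finally, we turn from forfeits to the total number of pairs ranked against the chair's preference. If each pair goes her way independently with probability $p\le1/2$, and $m\ge2n\log_2n$, then the least expected number is of order
$$\min\left\{n^2,\ \frac n{\sqrt p}+\frac{n^2}{pm}\right\}.$$
Regret-free strategies turn out to differ enormously. For some $p$, merge sort delivers almost the chair's own ranking, while insertion sort delivers almost its reverse.

### 1.1 Related literature

The closest work is Curello and Sinander (2023), from whom we take the model, the notions of regret-freeness and efficiency, and the use of sorting algorithms as agendas. They do not restrict the number of votes. Earlier work on agenda-setting concerns the choice of a single alternative, under complete information (Miller, 1977; Banks, 1985) or incomplete information (Ordeshook and Palfrey, 1988).

The outcomes that the chair can reach are the Hamiltonian paths of the majority tournament. That sorting algorithms find such paths is classical (Bar-Noy and Naor, 1990), as are merge sort and binary insertion (Knuth, 1998). Our question is how quickly one can find a path that reverses few of the arcs agreeing with a given order.

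In the literature on learning rankings, Ailon (2012) finds a ranking that nearly minimises disagreement with an unknown tournament, using $n\operatorname{polylog}n$ queries for fixed accuracy. His queries are not binding, and there is no interested chair. We borrow from that literature the idea of sampling pairs at a rate that declines with distance (see also Ailon, Begleiter and Ezra, 2014). Charging skipped items to sampled ones, as we do in proving Theorem 2, is in the spirit of the sampling lemma of Karger, Klein and Tarjan (1995). Our lower bound for random strategies uses the averaging principle of Yao (1977).

### 1.2 Roadmap

We describe the environment in §2. We treat pure strategies in §3 (Theorem 1), and random strategies in §4 (Theorems 2 and 3). Random majority wills are the subject of §5 (Theorem 4). The two longer proofs are in the appendices.

## 2 Environment

There are $n\ge2$ alternatives, labelled so that the chair's preference is $1\succ\cdots\succ n$. There are $N=\binom n2$ pairs. The constants in $O$, $\Omega$ and $\Theta$ are absolute throughout.

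### 2.1 Interaction

The *majority will* is a total and asymmetric relation $W$, where $x\,W\,y$ means that $x$ would beat $y$ in a vote. It is fixed, and it may be any such relation.

In each period, the chair offers a pair that is not yet ranked. The winner is ranked above the loser, and the transitive closure is taken. This continues until the alternatives are totally ranked. A *pure strategy* chooses the next pair given the past results, and its *outcome* under $W$ is the final ranking. A *random strategy* is a lottery over pure ones, drawn independently of $W$.

Transitivity cannot rank two alternatives that have nothing between them, so:

**Observation 1.** Any two alternatives that are adjacent in the outcome were voted on.

### 2.2 Regret-freeness and forfeits

A pair $x\succ y$ is ranked *right* if $x$ is above $y$, and *wrong* otherwise. It is an *agreement pair* if $x\,W\,y$. The chair *wins* a vote if it is on an agreement pair, and *loses* it otherwise.

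One ranking is *more aligned* than another if it ranks right every pair that the other does. A ranking is *$W$-unimprovable* if no other ranking is both more aligned and the outcome under $W$ of some strategy. A pure strategy is *regret-free* if its outcome is $W$-unimprovable for every $W$.

**Definition 1.** A ranking *forfeits* a pair if it is an agreement pair and is ranked wrong.

We use three results of Curello and Sinander (2023, Lemma 1 and Theorems 1 and 2):

- A ranking that forfeits no pair is $W$-unimprovable.
- A pure strategy is regret-free iff it is *efficient*, meaning that it forfeits no pair under any $W$.
- *Insertion sort* is regret-free. This strategy takes $x=n-1,\dots,1$ in turn, and pits $x$ against the worse alternatives, from the highest-ranked downward, until $x$ wins.

The number of forfeits thus measures the departure from regret-freeness. A forfeited pair was never voted on, so reversing $W$ on the forfeited pairs leaves the outcome unchanged. An outcome with $f$ forfeits is therefore exactly unimprovable for a majority will that differs from the true one on $f$ pairs.

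### 2.3 Deadlines

A strategy *meets deadline $m$* if it never offers more than $m$ votes, whatever the majority will and whatever the lottery's realisation. Define
$$F(n,m)=\min_{\sigma}\ \max_W\ \mathbf E[\text{number of forfeits of }\sigma\text{ under }W],$$
where $\sigma$ ranges over random strategies that meet deadline $m$. Define $F_{\rm pure}(n,m)$ in the same way, using pure strategies.

No deadline below $\log_2n!$ can be met, since the $n!$ transitive majority wills must generate different sequences of results. Let
$$S(n)=\sum_{k=1}^n\lceil\log_2k\rceil ,$$
which is less than $\log_2n!+n$ and at most $n\log_2n$. It is the worst-case number of comparisons of both binary insertion and merge sort (Knuth, 1998, §5.3.1). In particular,
$$S(n)=S(\lceil n/2\rceil)+S(\lfloor n/2\rfloor)+n-1. \tag{1}$$

## 3 The cost of a deadline

Exact regret-freeness requires time for every pair, and randomising does not remove this requirement. Call the majority will with no agreement pairs the *contrary will*.

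**Proposition 1.** Under the contrary will, every regret-free strategy offers all $N$ pairs. For any random strategy that meets deadline $m$, there is a $W$ under which, with probability at least $1-m/N$, the outcome forfeits a pair and is not $W$-unimprovable.

*Proof.* Under the contrary will, the outcome of any pure strategy is the reverse of $\succ$. Suppose that the strategy does not offer some pair, and let $W$ have that pair as its only agreement pair. The outcome under $W$ is the same, so it forfeits the pair. It is not $W$-unimprovable: offering the pair first leads to another ranking, and every ranking is more aligned than the reverse of $\succ$. This proves the first claim. For the second, note that some pair is offered under the contrary will with probability at most $m/N$. ∎

For pure strategies, the cost of a deadline can be found exactly.

**Theorem 1.** If $m$ is an integer with $S(n)\le m\le N$, then $F_{\rm pure}(n,m)=N-m$.

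*Proof.* A pure strategy that meets the deadline leaves at least $N-m$ pairs unoffered under the contrary will. If we turn all of these into agreement pairs, then it forfeits them all.

For the converse, choose integers $\mu_r$ with $\lceil\log_2(r+1)\rceil\le\mu_r\le r$ and $\sum_{r=1}^{n-1}\mu_r=m$. Insert the alternatives $n-1,\dots,1$ in turn, allotting $\mu_r$ votes to the one that has $r$ worse alternatives. Since $\sum_r(r-\mu_r)=N-m$, it suffices to prove the following.

*Claim.* Suppose that $x$ must be placed relative to $r$ totally ranked alternatives $z_1,\dots,z_r$, listed from the top, and that $\mu\le r\le2^\mu-1$. Then this can be done in at most $\mu$ votes, with at most $r-\mu$ of them ranked above $x$ without a vote.

We induct on $\mu$, the case $\mu=0$ being trivial. Pit $x$ against $z_j$, where $j=\max\{1,\,r+1-2^{\mu-1}\}$.

If $x$ loses, then $j-1$ alternatives are ranked above it without a vote. There remain $r-j=\min\{r-1,\,2^{\mu-1}-1\}\ge\mu-1$. By the induction hypothesis, the total is at most $(j-1)+(r-j)-(\mu-1)=r-\mu$.

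If $x$ wins, then $j-1\le2^{\mu-1}-1$ alternatives remain, and binary search finishes in at most $\mu-1$ votes. At most $j-1$ end up above $x$, and $j-1\le r-\mu$ because $2^{\mu-1}\ge\mu$. ∎

## 4 The power of randomisation

We first define sampled merge sort (§4.1) and bound its forfeits (§4.2). We then show that no strategy does much better (§4.3).

### 4.1 Sampled merge sort

The strategy depends on a *sampling rate* $q:\{1,2,\dots\}\to(0,1]$.

**Sampled merge sort.** To rank a set of $s\ge2$ alternatives, split it into the $\alpha=\lceil s/2\rceil$ that the chair likes best, called $A$, and the other $\beta=\lfloor s/2\rfloor$, called $B$. Rank $A$ recursively, and then $B$. Label $A$ as $a_1,\dots,a_\alpha$ from the *bottom* of its ranking, and $B$ as $b_1,\dots,b_\beta$ from the *top* of its ranking. Then merge them in two phases:

- *Scan.* Set a counter $c=\beta$. For $i=1,\dots,\alpha$ in turn, *visit* the pairs $(a_i,b_1),\dots,(a_i,b_c)$ in order. The *stake* of a visit to $(a_i,b_j)$ is $d=c-j+1$. Offer the pair with probability $q(d)$, and otherwise *skip* it. If it is offered and $a_i$ wins, then reset $c$ to $j-1$ and pass immediately to the next $i$.
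- *Clean-up.* Repeatedly compare the highest unplaced members of $A$ and $B$, and place the higher one next, until $A$ or $B$ is exhausted. Hold a vote only if the two are not already ranked.

The stake is the number of members of $B$ that a win would newly place below $a_i$, and hence below all of $a_i,\dots,a_\alpha$.

**Lemma 1.** Whichever visits are skipped:

1. Each visited pair is unranked when it is visited.
2. Each pair in $A\times B$ that is not visited is ranked right.
3. The stakes of the votes won in a scan sum to at most $\beta$.
4. All of the clean-ups together take at most $S(n)$ votes.

*Proof.* Before the merge, no vote has linked $A$ with $B$, or either of them with any other alternative. So during the scan, $a_i$ is ranked above $b_j$ iff the chair has won a vote on some $(a_{i'},b_{j'})$ with $i'\le i$ and $j'\le j$. Similarly, $b_j$ is ranked above $a_i$ iff she has lost such a vote with $i'\ge i$ and $j'\ge j$.

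When $(a_i,b_j)$ is visited, every earlier win has $j'>c\ge j$, and every earlier visit has $i'<i$ or $j'<j$. This gives part 1. A pair goes unvisited only because of a win with $i'\le i$ and $j'\le j$, which gives part 2. Each win lowers the counter by its stake, which gives part 3. A clean-up takes at most $s-1$ votes, so part 4 follows from (1). ∎

By part 1, the strategy is well-defined. By part 2, only skipped pairs can be forfeited. With $q\equiv1$ nothing is skipped, so the strategy is regret-free. We call this case simply *merge sort*.

### 4.2 A guarantee

**Theorem 2.** For every integer $h\ge1$, there is a random strategy that never offers more than
$$S(n)+\frac{(h+2)^2}{2^h}\,n^2$$
votes, and that forfeits at most $h2^h$ pairs in expectation under every majority will.

*Proof.* Fix $W$. Let $\gamma=n/2^h$, and use sampled merge sort with $q(d)=\min\{1,\gamma/d\}$.

Say that the final merge has depth $0$, the two that feed it have depth $1$, and so on. Merges of equal depth involve disjoint sets. By induction, a merge of depth $k$ has $s-1<n/2^k$, and hence $\beta<2^{h-k}\gamma$.

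*Forfeits.* Merges of depth $k\ge h$ skip nothing. Consider any other merge. Our choice of $q$ ensures that
$$1-q(d)\le q(d)\,d/\gamma .$$
Given the past, at a visit to an agreement pair with stake $d$, the left-hand side is the probability of a skip. The right-hand side is the expected stake won, divided by $\gamma$. Summing over visits and using Lemma 1(3), the expected number of skipped agreement pairs is at most $\beta/\gamma$.

The values of $\beta$ at each depth sum to at most $n/2$. The expected number of forfeits is therefore at most $hn/(2\gamma)=h2^{h-1}$.

*Votes.* In a merge of depth $k$, the visits involving a given $a_i$ have distinct stakes in $\{1,\dots,\beta\}$. Their probabilities of being offered thus sum to at most
$$\int_0^{2^{h-k}\gamma}\min\{1,\gamma/z\}\,\mathrm dz\ \le\ \begin{cases}(1+h-k)\gamma&\text{if }k<h,\\ 2^{h-k}\gamma&\text{if }k\ge h.\end{cases}$$
Let $Q$ be the sum of these probabilities over all visits in all merges. There are at most $n$ alternatives $a_i$ at each depth, so with certainty
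$$Q\le n\gamma\left(\sum_{j=1}^h(1+j)+2\right)\le\frac{(h+2)^2n\gamma}2=:\mu .$$
Let $V$ be the number of votes offered in scans. Then $V-Q$ is a sum of martingale differences, so $\mathbf E(V-Q)^2\le\mathbf EQ\le\mu$. By Chebyshev's inequality, $\Pr(V>2\mu)\le1/\mu$.

*Meeting the deadline.* Modify the strategy to skip every remaining visit once $\lfloor2\mu\rfloor$ scan votes have been held. By Lemma 1(4), it now offers at most $S(n)+2\mu$ votes, as required. The modification matters only if $V>2\mu$, so it adds at most
$$N/\mu\le2^h/(h+2)^2\le h2^{h-1}$$
expected forfeits. ∎

**Corollary 1.** If $0<t\le n^2/2$ and $\lambda=n^2/t$, then $F(n,S(n)+t)=O(\lambda\log^3\lambda)$.

*Proof.* Apply Theorem 2 with the least $h\ge1$ such that $2^h\ge\lambda(h+2)^2$. Then $h\ge2$ and $2^{h-1}<\lambda(h+1)^2$. Hence $h=O(\log\lambda)$ and $h2^h<2\lambda h(h+1)^2$. ∎

Taking $t=n$ gives $O(n\log^3n)$ expected forfeits, at a deadline within $2n$ votes of the lower bound $\log_2n!$. At the same deadline, the best pure strategy forfeits all but $O(n\log n)$ of the $N$ pairs in the worst case.

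### 4.3 How tight is the guarantee?

The guarantee cannot be improved by more than a single logarithmic factor.

**Theorem 3.** Let $S(n)\le m\le N/2$, and write $K=n^2/m$. Then
$$F(n,m)=\Omega(K\log^2K).$$
If also $m\ge2S(n)$, then $F(n,m)=O(K\log^3K)$.

The upper bound is Corollary 1 with $t=m/2$. We prove the lower bound in Appendix A.

For intuition, scatter agreement pairs at random in the contrary will, with density about $1/m$. The chair will probably find none of them, and so forfeits about $K$. Now do the same thing at $h\approx\log K$ nested scales at once. She can devote on average only $m/h$ votes to each scale, so she should forfeit about $Kh$ at each, and $Kh^2$ in all.

The difficulty is that one win at a coarse scale may let her rearrange everything at the finer scales, by transitivity. We arrange the scales so that any such wholesale rearrangement itself causes many forfeits.

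## 5 Random majority wills

Forfeits measure how far the chair is from efficiency, which is not the same as how well off she is. In this section, we suppose that she minimises the expected total number of pairs ranked wrong. Her prior is that each pair is independently an agreement pair with probability $p\in(0,1/2]$. Call this the *$p$-prior*.

**Theorem 4.** Under the $p$-prior, for any integer $m\ge2S(n)$, the least expected number of pairs ranked wrong by a strategy that meets deadline $m$ is
$$\Theta\left(\min\left\{n^2,\ \frac n{\sqrt p}+\frac{n^2}{pm}\right\}\right).$$

The proof is in Appendix B. The upper bound comes from sampled merge sort with a constant rate. The lower bound applies to all strategies, including those that deliberately give up agreement pairs. The two terms cross at $m=n/\sqrt p$, so time beyond this is worth at most a constant factor.

When there is no deadline, the theorem distinguishes sharply among regret-free strategies.

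**Proposition 2.** Under the $p$-prior, the expected number of votes and the expected number of pairs ranked wrong are both

- $\Omega(\min\{n^2,n/\sqrt p\})$ for every regret-free strategy,
- $\Theta(\min\{n^2,n/\sqrt p\})$ for merge sort, and
- $\Theta(\min\{n^2,n/p\})$ for insertion sort.

*Proof.* A regret-free strategy ranks a pair wrong only by losing a vote on it. Otherwise we could make that pair an agreement pair without changing the outcome, contradicting efficiency. Since each vote is lost with probability $1-p$, the expected number of wrong pairs is $1-p$ times the expected number of votes. It therefore suffices to count wrong pairs.

The first claim follows from Theorem 4, since every strategy meets any deadline $m\ge N$. The second follows from the first and from Lemma 2 in Appendix B, with $q=1$.

Under insertion sort, the alternative that has $r$ worse ones loses
$$\sum_{j=1}^r(1-p)^j=\Theta(\min\{r,1/p\})$$
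votes in expectation. Summing over $r<n$ gives the third claim. ∎

For example, let $p=n^{-3/2}$. Insertion sort then ranks at least $N(1-p)^n=(1-o(1))N$ pairs wrong in expectation, while merge sort ranks only $O(n^{7/4})$ wrong. Both are regret-free.

## 6 Concluding remarks

A deadline shorter than $N$ votes rules out regret-freeness. But if it allows even slightly more time than sorting requires, then a chair who can randomise forfeits only a vanishing share of the pairs. A committee that hopes to restrain its chair should not rely on a deadline alone.

Two limitations deserve mention. First, we have kept the assumption of fixed voting, and our worst-case lower bounds allow arbitrary majority wills. Secondly, we have not closed the gap between $\log^2K$ and $\log^3K$ in Theorem 3. We do not know which power is correct.

# Appendices

## A Proof of the lower bound in Theorem 3

Proposition 1 gives $F(n,m)\ge1/2$, which suffices if $K<36^2$. So assume that $h:=\lfloor\log_{36}K\rfloor\ge2$. Since $S(n)\le N/2$ forces $n\ge3$, we have $m\ge S(n)\ge n$, and so
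$$36^h\le K\le n\le m. \tag{2}$$

We construct a random majority will under which every pure strategy meeting the deadline forfeits at least $h^2K/1100$ pairs in expectation. By averaging, every random strategy meeting the deadline then forfeits as many under some fixed $W$.

### A.1 The random majority will

Let $w=\lfloor n/3^h\rfloor\ge1$ and $\nu=3^hw$, so that $\nu\ge n/2$. We define *blocks* of levels $0,\dots,h-1$.

The only level-$0$ block is $\{1,\dots,\nu\}$. Each block $B$ is divided into three equal *thirds* $B_1,B_2,B_3$, in decreasing order of the chair's preference. For $k<h-1$, the thirds of the level-$k$ blocks are the level-$(k+1)$ blocks. Every block has at least $3w$ members. Give each level-$k$ block the *weight* $3^{-k}$, so that the total weight is $h$.

Call the pairs in $B_1\times B_2$ the *open pairs* of $B$. Let $P$ be the ranking that reverses $\succ$ on all open pairs and agrees with it elsewhere. Thus $P$ arranges the thirds of each block in the order $B_2,B_1,B_3$, and every block and every third is an interval of $P$.

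Let $\delta=h/(6m)$. Make each open pair of a level-$k$ block an agreement pair with probability $p_k=3^k\delta$, independently across pairs. By (2), $p_k\le1$. Make every pair that is not open an agreement pair. Thus $W$ differs from $P$ exactly on the open agreement pairs.

Fix a pure strategy that meets the deadline, and let $R$ be its outcome. A *discovery* is a vote on an open pair that the chair wins. Give it the weight of the pair's block, and let $D$ be the total weight of all discoveries. Given the past, each vote adds at most $\delta$ to $D$ in expectation, so
$$\mathbf ED\le\delta m=h/6. \tag{3}$$

Call a block *salvaged* if $R$ ranks at least half of its open pairs right. Let $Y$ be the total weight of the salvaged blocks.

### A.2 Few blocks can be salvaged

A *gap* is a pair $(u,v)$ with $u$ immediately above $v$ in $R$. It *cuts* a block $B$ if at least $|B|/12$ members of $B$ are ranked at or above $u$, and at least $|B|/12$ at or below $v$.

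**Claim 1.** Every salvaged block $B$ is cut by a gap that is a discovery of some block $B'\supseteq B$.

*Proof.* Let $b=|B|/3$ and $r=\lceil b/4\rceil$. Of the $b^2$ open pairs $(x,y)$ of $B$, at most $2(r-1)b<b^2/2$ have $x$ among the $r-1$ highest members of $B$ under $R$, or $y$ among the $r-1$ lowest. So some other open pair $(x,y)$ is ranked right. Every gap between this $x$ and this $y$ cuts $B$.

Let $U$ be the set of alternatives that $P$ ranks above all of $B_1$. Then $x\notin U$ and $y\in U$. Hence some gap $(u,v)$ between $x$ and $y$ has $u\notin U$ and $v\in U$. By Observation 1, $u$ beat $v$ in a vote. But $P$ ranks $v$ above $u$, so this vote was a discovery of some block $B'$.

Now $B'$ is an interval of $P$ that meets both $U$ and its complement. It therefore contains the $P$-lowest member of $B_2$ and the $P$-highest member of $B_1$. Blocks are nested or disjoint, and a block strictly inside $B$ lies within one third of $B$. So $B'\supseteq B$. □

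**Claim 2.** Either $R$ ranks at least $w^2/16$ non-open pairs wrong, or $Y\le3D$.

*Proof.* Suppose first that, for some block $B$, a single gap cuts both a block $C\subseteq B_1\cup B_2$ and a block $C'\subseteq B_3$. No pair in $C\times C'$ is open. Each member of $C'$ above the gap and each member of $C$ below it form a wrong pair. There are at least $|C||C'|/144\ge w^2/16$ such pairs.

Suppose instead that this never happens. Then for any gap and any block $B$, the blocks strictly inside $B$ that the gap cuts lie within at most two of the thirds of $B$. By induction on $j$, a gap cuts at most $2^j$ of the level-$(k+j)$ blocks inside any given level-$k$ block.

The blocks cut by a gap inside a level-$k$ block, including that block itself, thus have total weight at most
$$\sum_{j\ge0}2^j3^{-(k+j)}=3\cdot3^{-k}.$$
By Claim 1, summing over the gaps that are discoveries gives $Y\le3D$. □

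### A.3 Counting forfeits

Let $f$ be the number of forfeits. Condition on the complete history $H$ of votes, which determines $R$, $D$ and $Y$. Each open pair of level $k$ that was not voted on remains an agreement pair with probability $p_k$.

A level-$k$ block that is not salvaged has more than $\frac12(\nu/3^{k+1})^2$ wrong open pairs. Their probabilities $p_k$ sum to at least $3^{-k}\delta\nu^2/18$. Removing the at most $m$ pairs that were voted on lowers the sum over all blocks by at most $mp_{h-1}=h3^h/18$. So if $Y\le3D$, then
$$\mathbf E[f\mid H]\ge\frac{\delta\nu^2}{18}(h-3D)-\frac{h3^h}{18}. \tag{4}$$

If instead $Y>3D$, then $f\ge w^2/16$ by Claim 2, since non-open pairs are agreement pairs. By (2), $m\ge36^h\ge9^hh^2$, and so
$$\frac{w^2}{16}=\frac{\nu^2}{16\cdot9^h}\ge\frac{h^2\nu^2}{108\,m}=\frac{\delta\nu^2h}{18}.$$
Thus (4) holds in this case too.

Take expectations in (4), and use (3) and $\nu\ge n/2$, to obtain
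$$\mathbf Ef\ge\frac{h^2\nu^2}{216\,m}-\frac{h3^h}{18}\ge\frac{h^2K}{864}-\frac{h3^h}{18}.$$
Since $h\ge2$ and $3^h\le K/12^h$, the last term is at most $h^2K/5184$. Hence $\mathbf Ef\ge h^2K/1100$. ∎

## B Proof of Theorem 4

Let $X$ be the number of pairs ranked wrong.

### B.1 Lower bound

It suffices to consider a pure strategy. Let $T$ be the number of votes, let $G$ be the number that the chair wins, and write $x=\mathbf EX$.

Each vote is on a fresh pair, so $\mathbf EG=p\,\mathbf ET$. Each lost vote yields a wrong pair, and $T\ge n-1$, so
$$x\ge(1-p)\,\mathbf ET\ge\mathbf ET/2\ge n/4 .$$

Cut the outcome between each two adjacent alternatives that are ranked right. By Observation 1, this gives at most $G+1$ segments. Every pair within a segment is wrong, so by convexity,
$$X\ge\frac{n^2}{2(G+1)}-\frac n2 .$$
Jensen's inequality and $n/2\le2x$ then give $6x(p\,\mathbf ET+1)\ge n^2$.

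If $p\,\mathbf ET\le1$, then $x\ge n^2/12$. Otherwise $12px\,\mathbf ET\ge n^2$. In that case, $\mathbf ET\le m$ gives $x\ge n^2/(12pm)$, and $\mathbf ET\le2x$ gives $x\ge n/\sqrt{24p}$. Either way,
$$x\ge\frac1{24}\min\left\{n^2,\ \frac n{\sqrt p}+\frac{n^2}{pm}\right\}.$$

### B.2 Upper bound

**Lemma 2.** There is an absolute constant $C$ with the following property. Run sampled merge sort with a constant rate $q\in(0,1]$ under the $p$-prior, and let $\rho=pq$. Then $\mathbf EX\le Cn/\sqrt\rho$, and the number of scan votes that the chair wins has mean and variance at most $Cn\sqrt\rho$.

*Proof.* Toss the chair's coin for each pair in advance. Call a pair *live* if it is an agreement pair and its coin says to offer it.

Consider a merge of $s$ alternatives. Given all earlier merges, its pairs $(a_i,b_j)$ are independently live with probability $\rho$. The pair $(a_i,b_j)$ is visited iff no other $(a_{i'},b_{j'})$ with $i'\le i$ and $j'\le j$ is live. This has probability
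$$(1-\rho)^{ij-1}\le2e^{-\rho ij}\le2(\rho ij)^{-7/8}.$$
Now $\sum_{i\le s}i^{-7/8}\le8s^{1/8}$, and there are at most $s^2$ pairs. So the expected number of visits is at most $g(u)/\rho$, where
$$u=s\sqrt\rho\qquad\text{and}\qquad g(u)=\min\{u^2,\,128u^{1/4}\}.$$
By Lemma 1(2), this also bounds the expected number of this merge's pairs that are ranked wrong.

Let $Z$ be the number of votes won in this scan. Each visit is a win with probability $\rho$, so $\mathbf EZ\le g(u)$. After any win, the rest of the scan is a scan of a smaller grid of unexamined pairs, so the expected number of further wins is again at most $g(u)$. Hence $\mathbf E\binom Z2\le g(u)^2$, and
$$\mathbf EZ^2\le g(u)+2g(u)^2 .$$

The variables $Z$ of different merges are independent. It therefore suffices to show that the sum of $g(u)+2g(u)^2$ over all merges is $O(n\sqrt\rho)$.

Divide each merge's term equally among its $s$ alternatives. Each receives
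$$\sqrt\rho\cdot\frac{g(u)+2g(u)^2}{u}=\sqrt\rho\cdot O\big(\min\{u,u^{-1/2}\}\big).$$
Along the successive merges that contain a given alternative, $u$ grows by a factor of at least $3/2$ each time. Summing two geometric series, each alternative receives $O(\sqrt\rho)$ in total. ∎

To finish the proof of Theorem 4, let $t=m-S(n)\ge m/2$. Choose $q\in(0,1]$ so that
$$\sqrt\rho=\min\left\{\sqrt p,\ \frac{pt}{4Cn}\right\}.$$
By Lemma 2,
$$\mathbf EX\le\frac{Cn}{\sqrt p}+\frac{4C^2n^2}{pt},$$
and the number of scan votes won has mean and variance at most $pt/4$.

If there are more than $t$ scan votes, then the chair either wins at least $pt/2$ scan votes in total, or wins fewer than $pt/2$ of the first $t$. By Chebyshev's inequality, the first event has probability at most $4/(pt)$. So does the second, because each vote is won with probability $p$ given the past.

Now modify the strategy to skip every visit after the $t$-th scan vote. By Lemma 1(4), it meets deadline $m$. The modification adds at most $8N/(pt)$ to $\mathbf EX$. Since also $X\le N$, we obtain the required bound. ∎
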